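# SHUFFLED COMPARISONS, SAME DRIFT: THE ONLY PREFERENCE LOSS THAT RANDOMIZATION PROTECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does assigning response classes to a comparison graph at random protect preference optimization from aggregation error? When only class labels are recorded, within-class reward variance $V$ distorts the comparisons. On an adversarially ordered path of $n$ classes, the resulting regret is known to be $\Theta(\min\{n^2V^2,1\})$ for every regular proper loss. A uniform shuffle makes each distortion symmetric about zero, and on the path it lowers the rate to $\Theta(\min\{nV^2,1\})$. We show that direct preference optimization (DPO) can lose this protection when comparisons are added. On a path with two chords per five vertices, the quadratic rate returns at every temperature, for all but an exponentially small fraction of placements. The same graphs defeat every symmetric regular proper loss except one: $e^{-s}-s$, up to scale and an additive constant. For that loss and small $nV^2$, shuffled regret on every large bounded-degree graph has order $V^2$ times the average effective resistance. As within-class variation vanishes, no other such loss or fixed weighting achieves a smaller order on any of these graphs.

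## 1 INTRODUCTION

Errors of mean zero can still push a fitted policy in one direction. Anonymous (2027) studies population DPO (Rafailov et al., 2023) when a judge compares individual responses but the learner sees only their classes. Each log-odds is then off by $O(V)$. A path through the class means $0,1,2,0,1,2,\dots$ adds these errors coherently, and no choice of proper loss, weights, or temperature improves the resulting regret order. The same work shows that two orderings of one cycle can have very different regrets.

These examples need a carefully chosen ordering, and a designer has an apparently free defense. Keep the graph, and assign classes to its vertices by a uniformly random permutation. This requires no knowledge of the rewards. The distortion is an odd function of the mean difference, so every edge error becomes symmetric about zero. We ask whether the errors then cancel:

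$$\underbrace{n^2V^2}_{\text{worst placement}}\quad\overset{?}{\longrightarrow}\quad\underbrace{nV^2}_{\text{random placement}}. \tag{1}$$

```
              1 ------- 4 --- next block
            / |         |
  ----- 0     |         |
            \ |         |
              2 ------- 3
```

Figure 1: **One block of $H_n$.** The path $0,1,2,3,4$ receives the chords $\{0,2\}$ and $\{1,4\}$. No automorphism of the block exchanges its entrance $0$ and its exit $4$.

**Cancellation, drift, and a unique exception.** On paths, (1) holds for every loss (Proposition 1). On the graphs of Figure 1 it fails for DPO, and for every other loss of nonconstant curvature (Theorem 1). Exactly one loss has constant curvature. It satisfies (1) on all bounded-degree graphs, and its regret has the best possible order on each of them (Theorem 2). Thus the choice of loss, which has no effect in the known path lower bound, determines the worst-case exponent after randomization (Corollary 1).

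## 2 RELATED LITERATURE

**Aggregation and misspecified preferences.** The experiment, regret criterion, and worst-placement rate come from Anonymous (2027), the closest earlier work. Its Corollary 2 compares two deterministic placements, and it does not consider random ones. The variance correction to a mixed logistic link appears in Shirali et al. (2025). Gölz et al. (2025) prove distortion bounds for heterogeneous annotators, including sampling concentrated near a path. Chen et al. (2026) show that misspecified DPO depends on the sampling distribution, and Wills et al. (2026) study failure of the Bradley–Terry assumption through surrogate risks. To our knowledge, neither the drift under random placement nor the characterization of the loss that avoids it was known.

**Randomized designs.** Pananjady et al. (2017) contrast worst-case and random assignment of items to a fixed comparison graph, and we borrow their randomization. They show that it permits consistent estimation of comparison probabilities under stochastic transitivity. Freedman (2008) warns, in the setting of treatment effects, that randomization does not justify logistic regression. Theorem 1 gives a network effect in the same spirit, with a score bias that grows linearly in $n$. Directed motion produced by unbiased forcing and an asymmetric medium is also familiar from physical ratchets (Reimann, 2002).

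**Comparison graphs as electrical networks.** Least squares on log-odds is a Hodge projection (Jiang et al., 2011), and Hendrickx et al. (2019) bound its sampling error by effective resistance. We use their representation of score errors by unit currents. Other topology-dependent guarantees include Shah et al. (2016), J. Han et al. (2026), and R. Han et al. (2026). Those guarantees concern label noise in a correctly specified model. Here the probabilities are exact, and the same random placement determines both the edge errors and the conductances.

**Proper losses.** The derivative representation and the curvature weights used below are classical (Buja et al., 2005; Reid & Williamson, 2010). The exceptional loss is also known: it is the KLIEP instance of Bregman preference optimization (Kim et al., 2025). Our contribution is the property that singles it out.

## 3 MAIN RESULTS

### 3.1 Experiment, placement, and optimizer

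There are $n$ classes with equal reference masses. A response from class $z$ has reward $m_z+U$, where $m\in[0,M]^n$ and $U\sim\nu$. The common law $\nu$ is centered and finitely supported in $[-h,h]$, with $h\le1$ and variance $V>0$.

Let $G$ be a connected simple graph with $n$ vertices, edge set $E$, and maximum degree at most $d$, where $d\ge3$ is fixed. Orient each edge $e=(e^-,e^+)$ and put $(\mathsf Bv)_e=v_{e^+}-v_{e^-}$. A *placement* is a bijection $\pi$ from vertices to classes. It gives vertex $i$ the mean $\mu_i=m_{\pi(i)}$.

Write $\sigma(t)=(1+e^{-t})^{-1}$ and let $\mathsf S$ denote softmax. For independent $U,U'\sim\nu$ and a fixed $\beta>0$, the comparison probabilities, target, and regret are

$$Q_e=\mathbb E\,\sigma\big((\mathsf B\mu)_e+U-U'\big),\qquad p^{\mathrm F}=\mathsf S(\mu/\beta),\qquad \mathrm{Reg}(p)=\beta\,\mathrm{KL}(p\|p^{\mathrm F}). \tag{2}$$

The target is the class marginal of the KL-regularized optimum over individual responses (Anonymous, 2027, Eq. (24)).

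A loss charges $\ell(s)$ when the winner's score leads by $s$. Its conditional risk is $R_\ell(s;q)=q\ell(s)+(1-q)\ell(-s)$. Let $\mathfrak L$ contain the losses for which

$$\partial_sR_\ell(s;q)=\frac{\sigma(s)-q}{\sigma'(s)}\,\kappa_\ell(s)\qquad(s\in\mathbb R,\ 0\le q\le1) \tag{3}$$

with $\kappa_\ell$ positive and continuous. These are the label-symmetric, continuously differentiable members of the family in Anonymous (2027, Def. A.1).

We call $\kappa_\ell$ the *curvature*, since $\kappa_\ell(s)$ is the second derivative of $R_\ell(\cdot\,;\sigma(s))$ at its minimum. It is even. It equals $\sigma'$ for the logistic loss of DPO, $2(\sigma')^2$ for the Brier loss, and $\sqrt{\sigma'}/2$ for the exponential loss $e^{-s/2}$. Taking $q=1$ in (3) gives $\ell'(s)=-(1+e^{-s})\kappa_\ell(s)$. Hence the curvature is constant exactly when $\ell$ is a positive affine transform of

$$\ell_\star(s)=e^{-s}-s. \tag{4}$$

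Fix positive edge weights $w$ before drawing the placement. Let $v$ be any global minimizer of $\sum_ew_eR_\ell((\mathsf Bv)_e;Q_e)$; one exists by Lemma A.4. The policy at temperature $\tau$ is $\mathsf S(v/\tau)$. For uniformly random $\pi$, define the *shuffled regret*

$$\mathcal R(G,\ell,w)=\sup_{m\in[0,M]^n}\ \mathbb E_\pi\ \inf_{\tau>0}\ \mathrm{Reg}\big(\mathsf S(v/\tau)\big). \tag{5}$$

The temperature may thus depend on the placement. We omit $w$ when the weights are equal. All results hold for every choice among minimizers.

The positive constants $c,C,c_0,h_0,n_0$, and those implicit in $\asymp$, depend only on $\ell,M,\beta,d$. In particular, they do not depend on $n$, $G$, or $\nu$.

Table 1: **Worst-case regret over bounded-degree graphs at equal weights.** Each entry is a two-sided rate with the best temperature. The threshold $M_\ell$ is defined in Section 3.5.

| Loss | Worst placement | Random placement |
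|---|---|---|
| Logistic (DPO), Brier, exponential | $\min\{n^2V^2,1\}$ | $\min\{n^2V^2,1\}$ |
| Any nonconstant curvature, $M>M_\ell$ | $\min\{n^2V^2,1\}$ | $\min\{n^2V^2,1\}$ |
| $\ell_\star(s)=e^{-s}-s$, $M\ge2$ | $\min\{n^2V^2,1\}$ | $\min\{nV^2,1\}$ |

### 3.2 Cancellation on paths

Put

$$\delta_\nu(t)=\operatorname{logit}\mathbb E\sigma(t+U-U')-t,\qquad \delta_e=\delta_\nu((\mathsf B\mu)_e),\qquad \phi(t)=-\tanh(t/2). \tag{6}$$

The distortion $\delta_\nu$ is odd and equals $V\phi$ to first order (Lemma A.1). Let $x$ be the score error $v-\mu$, shifted to have sum zero. On a tree every edge is fitted exactly, so $\mathsf Bx=\delta$ for all losses and weights.

**Proposition 1 (Shuffled paths).** *Let $P_n$ be the path on $n\ge n_0$ vertices, and let $h\le h_0$. For every $\ell\in\mathfrak L$ and all positive weights,*

$$\mathcal R(P_n,\ell,w)\asymp\min\{nV^2,1\}.$$

The accumulated error now has the random-walk scale $\sqrt n\,V$.

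### 3.3 Sharp amplification despite random placement

Let $H_n$ be the path $0,1,\dots,n-1$ together with the chords

$$\{5k,5k+2\},\qquad\{5k+1,5k+4\},\qquad 0\le k<\lfloor n/5\rfloor .$$

It is planar and has maximum degree three.

**Theorem 1 (Drift survives the shuffle).** *Suppose that $\ell\in\mathfrak L$ and that $\kappa_\ell$ is not constant on $[0,M]$. For every $n\ge n_0$ there is a mean vector $m\in[0,M]^n$, with at most three distinct entries, for which the following holds with probability at least $1-e^{-cn}$ over the placement. For every law with $h\le h_0$, every equal-weight minimizer on $H_n$ satisfies*

$$\inf_{\tau>0}\mathrm{Reg}\big(\mathsf S(v/\tau)\big)\ge c\min\{n^2V^2,1\}. \tag{7}$$

*Conversely, the left side is at most $C\min\{n^2V^2,1\}$ for every connected graph, weighting, mean vector, and placement.*

For DPO the hypothesis holds for every $M>0$.

To see the mechanism, give edge $e$ the conductance $w_e\kappa_\ell((\mathsf B\mu)_e)$, and let $I^{ij}(\mu)$ be the unit electrical current from $i$ to $j$. To first order (Lemma A.4),

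$$x_j-x_i\approx V X_{ij}(\mu),\qquad X_{ij}(\mu):=\big\langle I^{ij}(\mu),\phi(\mathsf B\mu)\big\rangle . \tag{8}$$

The second vector in the inner product has mean zero. On a tree the first is deterministic, so $X_{ij}$ has mean zero too. On a graph with cycles, exchanging the classes at the ends of an edge reverses that edge's error and also changes the neighboring conductances. The two signs of the error can then carry different currents. The proof shows that the block in Figure 1 produces such an imbalance for every nonconstant curvature.

### 3.4 Constant curvature and effective resistance

Let $L=\mathsf B^\top\mathsf B$, and let $\Omega_{ij}$ be the effective resistance between $i$ and $j$ when every edge has resistance one. Its average is

$$\bar\Omega(G)=\frac1{n^2}\sum_{i,j}\Omega_{ij}=\frac2n\operatorname{tr}L^+\le n .$$

**Theorem 2 (A sharp and optimal rate on every bounded-degree graph).**

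*(i) If $nV^2\le1$, then for every $m\in[0,M]^n$ the equal-weight minimizer for $\ell_\star$ satisfies*

$$\mathbb E_\pi\,\mathrm{Reg}\big(\mathsf S(v/\beta)\big)\le CV^2\,\bar\Omega(G). \tag{9}$$

*(ii) If $n\ge n_0$, $h\le h_0$, and $nV^2\le c_0$, then $\mathcal R(G,\ell_\star)\asymp V^2\bar\Omega(G)$.*

*(iii) For every $\ell\in\mathfrak L$ and every $G$ with $n\ge n_0$, there is $h_{G,\ell}>0$ such that every law with $h\le h_{G,\ell}$ satisfies*

$$\inf_{w>0}\mathcal R(G,\ell,w)\ge cV^2\,\bar\Omega(G). \tag{10}$$

Part (i) uses equal weights and the nominal temperature, so it needs no information about $m$ or $\nu$. Within the stated range, the rate is $nV^2$ on $H_n$, $V^2\log n$ on square grids, and $V^2$ on bounded-degree expanders. In part (iii) only the support radius depends on the graph.

### 3.5 Only one loss is protected

For a loss of nonconstant curvature, put $M_\ell=\sup\{t\ge0:\kappa_\ell\text{ is constant on }[0,t]\}$. This is finite, and it is zero for the logistic, Brier, and exponential losses.

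**Corollary 1 (Dichotomy).** *Let $\ell\in\mathfrak L$, $n\ge n_0$, and $h\le h_0$. With the maximum taken over connected $n$-vertex graphs of degree at most $d$,*

$$\max_G\mathcal R(G,\ell)\asymp\begin{cases}\min\{nV^2,1\},&\ell\text{ a positive affine transform of }\ell_\star,\\[2pt] \min\{n^2V^2,1\},&\text{any other }\ell,\text{ when }M>M_\ell.\end{cases}$$

For example, take equiprobable shocks $U=\pm n^{-1/2}$ and the means of Theorem 1. DPO on $H_n$ has regret $\Theta(1)$ for almost every placement. Discarding the chord comparisons reduces its expected regret to $O(1/n)$. Keeping every comparison and replacing the loss by $\ell_\star$ does the same.

## 4 DISCUSSION

**What produces the drift?** For independent, identically distributed means, the first-order error (8) across an equal-weight block has mean zero in each of three cases:

- The curvature is constant, so the current is deterministic.
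- An automorphism exchanges the ends of the block.
- The distribution of the means is symmetric, since reflecting the means fixes the conductances and negates $\phi$.

Theorem 1 breaks all three symmetries. The equally frequent means $0,1,2$ of Anonymous (2027) are symmetric, so they would not reveal the effect.

**Why one loss suffices.** Least squares on log-odds also has deterministic currents, but it needs an estimate of each $\operatorname{logit}Q_e$. The loss $\ell_\star$ is evaluated on single labels and has the same first-order behavior. Its nonlinear remainder is harmless whenever $nV^2\le1$, which is the whole range in which the worst-case rate is informative.

**Scope.** These are population results for a common within-class law and bounded degree. The loss $\ell_\star$ is unbounded below on a single label, and we give no finite-sample guarantee for it. The constants in Theorem 1 are existence constants and can be very small, so the theorem separates rates without identifying a practical crossover size. Its lower bound uses equal weights. We do not know whether weights of bounded ratio can always remove the drift of DPO.

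## A LEMMAS

**Lemma A.1 (Link distortion).** *The function $\delta_\nu$ is odd. For $|t|\le M$, we have $|\delta_\nu(t)-V\phi(t)|\le Ch^2V$ and $|\delta_\nu(t)|\le CV$.*

*Proof.* We follow Anonymous (2027, Lemma B.5). The difference $D=U-U'$ is symmetric, which gives oddness. Since $\mathbb ED^2=2V$ and $\mathbb ED^4\le8h^2V$, Taylor's formula gives

$$\mathbb E\sigma(t+D)=\sigma(t)+V\sigma''(t)+O(h^2V).$$

This probability lies in $[\sigma(-M-2),\sigma(M+2)]$, where the logit has bounded derivatives. Expand the logit at $\sigma(t)$, using $\sigma''/\sigma'=\phi$ and $V^2\le h^2V$. □

**Lemma A.2 (Three levels).** *Suppose $\mu$ takes values among distinct levels $t_0,t_1,t_2\in[0,M]$. Put $o_e=1$ if $(\mu_{e^-},\mu_{e^+})=(t_1,t_2)$, put $o_e=-1$ for the reverse pair, and put $o_e=0$ otherwise. If $\chi$ is odd and $\mathsf B^\top I=\mathbf 1_j-\mathbf 1_i$, then*

$$\langle I,\chi(\mathsf B\mu)\rangle=\chi(\mu_j-t_0)-\chi(\mu_i-t_0)+\Gamma_\chi\langle I,o\rangle, \tag{11}$$

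*where $\Gamma_\chi=\chi(t_1-t_0)+\chi(t_2-t_1)+\chi(t_0-t_2)$. Moreover $\Gamma_\phi\ne0$, and for fixed levels and small $h$ we have $\Gamma_{\delta_\nu}/\Gamma_\phi\ge V/2$.*

*Proof.* Checking the possible endpoint pairs gives $\chi(\mathsf B\mu)=\mathsf B\,\chi(\mu-t_0)+\Gamma_\chi o$, which implies (11). The addition formula for $\tanh$ gives

$$\Gamma_\phi=\tanh\tfrac{t_1-t_0}2\,\tanh\tfrac{t_2-t_1}2\,\tanh\tfrac{t_0-t_2}2\neq0 .$$

The last assertion follows from Lemma A.1. □

For conductances $k\in(0,\infty)^E$, the unit current from $i$ to $j$ is the unique vector of the form $I=\operatorname{diag}(k)\mathsf By$ with $\mathsf B^\top I=\mathbf 1_j-\mathbf 1_i$. We use two standard facts (Lyons & Peres, 2016, Chs. 2–3).

- The current is acyclic. Hence $|I_e|\le1$, and no current enters $i$ or leaves $j$.
- By Thomson's principle, every unit flow from $i$ to $j$ has squared Euclidean norm at least $\Omega_{ij}$. Equality holds for the current with equal conductances.

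In particular, $1/d\le\Omega_{ij}\le\operatorname{dist}(i,j)$ for $i\ne j$.

**Lemma A.3 (Currents).** *Let $I$ and $I'$ be the unit currents from $i$ to $j$ for conductances $k$ and $k'$.*

*(a) If $\mathsf B^\top\operatorname{diag}(k)(\mathsf Bz-\xi)=0$, then $z_j-z_i=\langle I,\xi\rangle$.*

*(b) For every edge $e$, $\ |I'_e-I_e|\le\sum_f|k'_f/k_f-1|\,|I_f|$.*

*Proof.* Write $I=\operatorname{diag}(k)\mathsf By$. Pairing the equation in (a) with $y$ gives $\langle I,\mathsf Bz-\xi\rangle=0$, as required.

For (b), put $t_f=k'_f/k_f-1$, and let $Y^f$ be the $k'$-current from $f^-$ to $f^+$. The flow $\operatorname{diag}(k')\mathsf By$ has entries $(1+t_e)I_e$. It has the same divergence as $I'+\sum_ft_fI_fY^f$. Both are potential flows for $k'$, so they coincide. Therefore

$$I'_e-I_e=t_eI_e(1-Y^e_e)-\sum_{f\ne e}t_fI_fY^f_e .$$

Now use $0\le Y_e^e\le1$ and $|Y^f_e|\le1$. □

**Lemma A.4 (The fitted error).** *Let $\ell\in\mathfrak L$ and $w>0$.*

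*(a) Global minimizers exist, and each satisfies $\max x-\min x\le(n-1)\|\delta\|_\infty\le CnV$.*

*(b) For fixed $G$ and $\ell$, there is a function $\varepsilon(h)\to0$ as $h\to0$ such that*

$$|x_j-x_i-VX_{ij}(\mu)|\le\varepsilon(h)V$$

*for all $i,j,\mu,w,\nu$ and all global minimizers.*

*Proof.* (a) By (3), the risk on edge $e$ decreases strictly until $(\mathsf Bx)_e=\delta_e$ and increases strictly afterward. Suppose two consecutive sorted entries of $x$ differ by more than $\|\delta\|_\infty$. Lower all entries above this gap by the excess. Every edge crossing the gap moves toward its optimum without passing it, and the other edges are unchanged. At least one edge crosses, so the objective strictly decreases.

At most $n-1$ such moves, followed by centering, bring any score into the stated compact set. A minimum therefore exists, and every minimizer lies in that set.

(b) Put $s_e=(\mathsf Bv)_e$. By (3) and the mean value theorem, stationarity reads

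$$\mathsf B^\top\operatorname{diag}(k)(\mathsf Bx-\delta)=0,\qquad k_e=w_e\kappa_\ell(s_e)\,\frac{\sigma'(\xi_e)}{\sigma'(s_e)},$$

with $\xi_e$ between $s_e$ and $\operatorname{logit}Q_e$. By (a), both $s_e$ and $\xi_e$ are within $CnV$ of $(\mathsf B\mu)_e\in[-M,M]$. Thus $k_e/\{w_e\kappa_\ell((\mathsf B\mu)_e)\}\to1$ uniformly as $h\to0$. By Lemma A.3(b), the $k$-current converges uniformly to $I^{ij}(\mu)$. Lemmas A.3(a) and A.1 finish the proof. □

**Lemma A.5 (From scores to regret).**

*(a) We have $\inf_\tau\mathrm{Reg}(\mathsf S(v/\tau))\le M$ and*

$$\mathrm{Reg}(\mathsf S(v/\beta))\le\frac Cn\sum_i(e^{x_i/\beta}-1)^2. \tag{12}$$

*(b) Let $\epsilon,\alpha>0$. Suppose there are at least $\epsilon n$ disjoint vertex pairs with $|\mu_i-\mu_j|\ge\alpha$ and $|x_i-x_j|\le\alpha/2$. Let $\mathcal P$ be a set of pairs with $\mu_i=\mu_j$, in which each vertex occurs at most $r$ times. Then*

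$$\inf_{\tau>0}\mathrm{Reg}(\mathsf S(v/\tau))\ge\frac{c_{\epsilon,\alpha}}{rn}\sum_{\{i,j\}\in\mathcal P}\min\{(x_i-x_j)^2,1\}. \tag{13}$$

*Proof.* Throughout, $e^{-M/\beta}\le np_i^{\mathrm F}\le e^{M/\beta}$.

(a) Letting $\tau\to\infty$ gives the first bound. At $\tau=\beta$, the KL divergence is at most the $\chi^2$ divergence

$$\operatorname{Var}_{p^{\mathrm F}}(e^{x/\beta})\big/\big(\mathbb E_{p^{\mathrm F}}e^{x/\beta}\big)^2.$$

The variance is at most $\mathbb E_{p^{\mathrm F}}(e^{x/\beta}-1)^2$. Since $x$ has sum zero, Jensen's inequality gives $\mathbb E_{p^{\mathrm F}}e^{x/\beta}\ge e^{-M/\beta}$. This proves (12).

(b) Put $p=\mathsf S(v/\tau)$ and $y_i=\log(p_i/p_i^{\mathrm F})$. As in Anonymous (2027, App. C.4),

$$\mathrm{KL}(p\|p^{\mathrm F})=\sum_ip_i^{\mathrm F}\int_0^{y_i}te^t\,dt\ge\frac cn\sum_i\min\{y_i^2,1\}.$$

Also $\min\{(y_i-y_j)^2,1\}\le2\min\{y_i^2,1\}+2\min\{y_j^2,1\}$.

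If $\tau\le2\beta$, each pair in $\mathcal P$ has $|y_i-y_j|\ge|x_i-x_j|/(2\beta)$, and summing gives (13). If $\tau\ge2\beta$, each of the $\epsilon n$ disjoint pairs has

$$|y_i-y_j|\ge\frac{|\mu_i-\mu_j|}{\beta}-\frac{3|\mu_i-\mu_j|}{4\beta}\ge\frac{\alpha}{4\beta}.$$

The regret is then at least a positive constant. This suffices because $|\mathcal P|\le rn$. □

**Lemma A.6 (Shuffled linear forms).** *For every mean vector $m$ and every deterministic $b\in\mathbb R^E$,*

$$\mathbb E_\pi\, e^{\langle b,\delta\rangle}\le e^{CV^2\|b\|_2^2},\qquad \mathbb E_\pi\langle b,\delta\rangle^4\le CV^4\|b\|_2^4 .$$

*Proof.* Greedily split $E$ into matchings $E_1,\dots,E_N$ with $N\le2d-1$, and put $S_k=\sum_{e\in E_k}b_e\delta_e$. The law of $\pi$ is unchanged if we exchange the two classes on each edge of $E_k$ independently with probability $1/2$. Each exchange negates one term of $S_k$ and fixes the others. Hence

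$$\mathbb Ee^{NS_k}=\mathbb E\prod_{e\in E_k}\cosh(Nb_e\delta_e)\le\exp\Big(CN^2V^2\sum_{e\in E_k}b_e^2\Big).$$

Hölder's inequality gives the first bound. Applying it to all multiples of $b$ shows that $\langle b,\delta\rangle$ is subgaussian, which gives the second. □

## B PROOFS OF THE MAIN RESULTS

The lower bounds use independent, identically distributed vertex means. Conditional on its multiset of entries, such a vector is a uniformly shuffled mean vector. Thus a lower bound on an expectation or a probability transfers to at least one fixed $m$. Likewise, upper bounds that hold for every $m$ also hold for independent means.

### B.1 Proof of Theorem 1

The converse bound follows from Lemmas A.4(a) and A.5(a): use (12) when $nV\le1$, and the bound $M$ otherwise. For (7), we first find a distribution of means with nonzero expected error across one block. We then add the blocks.

**Currents in one block.** Orient the six edges of Figure 1 from the smaller index to the larger. Give them resistances $r_{01},r_{02},r_{12},r_{14},r_{23},r_{34}$, and put $R=r_{23}+r_{34}$. The block is a Wheatstone bridge. With

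$$N=r_{12}(r_{01}+r_{02}+r_{14}+R)+(r_{01}+r_{02})(r_{14}+R),$$

its unit current from $0$ to $4$ is given by

$$\begin{aligned}
NI_{01}&=r_{12}(r_{02}+R)+r_{02}(r_{14}+R),\\
NI_{02}&=r_{12}(r_{01}+r_{14})+r_{01}(r_{14}+R),\\
NI_{12}&=r_{02}r_{14}-r_{01}R,\\
NI_{14}&=r_{12}(r_{02}+R)+R(r_{01}+r_{02}),\\
NI_{23}=NI_{34}&=r_{12}(r_{01}+r_{14})+r_{14}(r_{01}+r_{02}).
\end{aligned} \tag{14}$$

Substitution verifies flow conservation and the two cycle laws

$$r_{01}I_{01}+r_{12}I_{12}=r_{02}I_{02},\qquad r_{12}I_{12}+RI_{23}=r_{14}I_{14}.$$

**Two rare levels.** Fix $0<\alpha<\gamma\le M$, to be chosen below. Let each mean independently equal $\alpha$ with probability $\theta$, equal $\gamma$ with probability $\theta$, and equal $0$ otherwise.

Currents are unchanged by a common rescaling of the resistances. We may therefore give an edge with mean difference $t$ the resistance $\varrho(t)=\kappa_\ell(0)/\kappa_\ell(t)$. Put

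$$a=\varrho(\alpha),\qquad b=\varrho(\gamma),\qquad \zeta=\varrho(\gamma-\alpha).$$

Let $f(a,b,\zeta)$ be the sum, over the six edges $e$, of the current $I_e$ in the configuration with $\mu_{e^-}=\alpha$, $\mu_{e^+}=\gamma$, and all other means zero.

Apply (11) to $X_{04}$ with $(t_0,t_1,t_2)=(0,\alpha,\gamma)$. The endpoint terms cancel in expectation. Configurations with at least three nonzero means have probability $O(\theta^3)$. Among the others, $o\ne0$ only when $\alpha$ and $\gamma$ occupy the ends of one edge. Reversing them negates $o_e$ and exchanges $a$ with $b$. Consequently

$$\lambda:=\mathbb EX_{04}=\Gamma_\phi\,\theta^2\{f(a,b,\zeta)-f(b,a,\zeta)\}+O(\theta^3). \tag{15}$$

**The two orientations do not cancel.** By (14), $f$ is rational and smooth on $(0,\infty)^3$. Its six terms are as follows.

| Edge $e$ | $(r_{01},r_{02},r_{12},r_{14},R)$ | $I_e$ at $\zeta=1$ |
|---|---|---|
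| $01$ | $(\zeta,a,b,b,2)$ | $(2ab+2a+2b)/N_1$ |
| $02$ | $(a,\zeta,b,1,b+1)$ | $(2ab+2a+b)/N_1$ |
| $12$ | $(a,b,\zeta,a,b+1)$ | $-a/N_2$ |
| $14$ | $(a,1,a,\zeta,b+1)$ | $(2ab+3a+b+1)/N_3$ |
| $23$ | $(1,a,a,1,b+\zeta)$ | $(3a+1)/N_3$ |
| $34$ | $(1,1,1,b,a+\zeta)$ | $(3b+1)/N_4$ |

Here

$$\begin{aligned}N_1&=b^2+2ab+2a+4b+2,& N_2&=(a+b)^2+3(a+b)+1,\\ N_3&=a^2+2ab+5a+b+2,& N_4&=3a+3b+5 .\end{aligned}$$

Write $f(a,b,\zeta)-f(b,a,\zeta)=(a-b)\Psi(a,b,\zeta)$, where

$$\Psi(a,b,\zeta)=\int_0^1(\partial_1f-\partial_2f)\big(b+t(a-b),\,a+t(b-a),\,\zeta\big)\,dt$$

is continuous. On the diagonal, $\psi(a):=\Psi(a,a,1)=(\partial_1f-\partial_2f)(a,a,1)$ is a rational function of $a$.

None of the four denominators vanishes at $a=b=0$. Expanding there, with terms grouped by denominator, gives

$$f(a,b,1)=\Big(2a+\frac{3b}2\Big)-a+\Big(1+\frac a2\Big)+\Big(\frac15-\frac{3a}{25}+\frac{12b}{25}\Big)+O(a^2+b^2).$$

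Thus $\psi(0)=\frac{69}{50}-\frac{99}{50}=-\frac35$. The rational function $\psi$ is not identically zero, so it has only finitely many zeros. This conclusion does not involve the loss.

**Choosing the levels.** The function $\varrho$ is continuous and nonconstant on $[0,M]$. Hence there are $0<s_1<s_2\le M$ with $\varrho(s_1)\ne\varrho(s_2)$. Choose $a$ strictly between these two values with $\psi(a)\ne0$. Let $\alpha$ be the largest point of $[s_1,s_2]$ at which $\varrho=a$.

Then $\alpha<s_2$, and $b=\varrho(\gamma)\ne a$ for every $\gamma\in(\alpha,s_2]$. As $\gamma\downarrow\alpha$, we have $(b,\zeta)\to(a,1)$, and so $\Psi(a,b,\zeta)\to\psi(a)\ne0$. Fix $\gamma$ close enough to $\alpha$ that the braces in (15) are nonzero. Then fix $\theta<1/4$ small enough that $\lambda\ne0$. All these choices depend only on $\ell$ and $M$.

**Adding the blocks.** Give all vertices of $H_n$ independent means with this distribution. Put $J=\lfloor n/5\rfloor$ and $K=\lfloor J/2\rfloor$.

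Every edge outside the blocks is a bridge. Its score difference can be varied independently of all other bridge and within-block differences. Hence each global minimizer fits every bridge exactly and restricts to a global minimizer on every block.

For $0\le k\le J-2$, define

$$Z_k=X_{04}(\mu_{5k},\dots,\mu_{5k+4})+\phi(\mu_{5k+5}-\mu_{5k+4}).$$

These variables are bounded and have mean $\lambda$. Those with even indices are independent, as are those with odd indices. Apply Lemma A.4 to the five-vertex block and Lemma A.1 to the bridge. For $h\le h_0$, with $h_0$ independent of $n$, they give

$$|x_{5k+5}-x_{5k}-VZ_k|\le\tfrac14|\lambda|V,\qquad |x_{5k+1}-x_{5k}|\le\alpha/2. \tag{16}$$

By Hoeffding's inequality and a union bound, the following three events hold together with probability at least $1-e^{-cn}$ when $n\ge n_0$.

1. For every $0\le k<K$, $\ \big|\sum_{l=k}^{k+K-1}Z_l-K\lambda\big|\le K|\lambda|/4$.
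2. At least $cn$ of the disjoint pairs $\{5k,5(k+K)\}$, $0\le k<K$, have both means zero.
3. At least $cn$ of the edges $(5k,5k+1)$, $0\le k<K$, have means $(0,\alpha)$.

These events depend only on $\mu$. By the first event and (16), every pair in the second has error difference at least $K|\lambda|V/2$ in absolute value. The third event and (16) supply the hypothesis of Lemma A.5(b). That lemma, with $r=1$, gives (7).

Finally, for at least one multiset of means, the conditional probability of the three events is at least $1-e^{-cn}$. Take $m$ to be that multiset. □

### B.2 Proof of Theorem 2(i)

**Comparison with a linear fit.** For $\ell_\star$, the derivative of the conditional risk at $s=\operatorname{logit}q+u$ is

$$T_q(u)=q(e^u-1)-(1-q)(e^{-u}-1).$$

For $q=Q_e$ and every real $u$,

$$T_q'(u)\ge2\sqrt{q(1-q)}\ge c,\qquad |T_q(u)-u|\le\tfrac12u^2e^{|u|}. \tag{17}$$

Let $T$ apply $T_{Q_e}$ in coordinate $e$, and put $u=\mathsf Bx-\delta$. Stationarity is $\mathsf B^\top T(u)=0$. Define

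$$x^\circ=L^+\mathsf B^\top\delta,\qquad u^\circ=\mathsf Bx^\circ-\delta,\qquad z=x-x^\circ .$$

Then $-u^\circ$ is the orthogonal projection of $\delta$ onto $\ker\mathsf B^\top$. Also $z$ has sum zero, and $\mathsf Bz=u-u^\circ$. Since $T(u)$ and $u^\circ$ are both orthogonal to $\mathsf Bz$, (17) gives

$$c\|\mathsf Bz\|_2^2\le\langle T(u)-T(u^\circ),\mathsf Bz\rangle=\langle u^\circ-T(u^\circ),\mathsf Bz\rangle .$$

The assumption $nV^2\le1$ gives $\|u^\circ\|_2\le\|\delta\|_2\le C\sqrt n\,V\le C$. By Cauchy–Schwarz and (17),

$$\|\mathsf Bz\|_2^2\le C\sum_e(u_e^\circ)^4\le C(nV^2)^2. \tag{18}$$

In particular $\|u\|_2\le C$.

We also have $\mathsf B^\top\{\mathsf Bz-(u-T(u))\}=0$. Apply Lemma A.3(a) with unit conductances and use $|I_e|\le1$. This yields, for every placement,

$$\|z\|_\infty\le\max z-\min z\le\|u-T(u)\|_1\le C\|u\|_2^2\le C. \tag{19}$$

**Averaging over placements.** Each $u^\circ_e$ is a linear form in $\delta$ with a deterministic coefficient vector of norm at most one. Lemma A.6 and the first inequality in (18) give

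$$\mathbb E\|\mathsf Bz\|_2^2\le CnV^4. \tag{20}$$

Since $\|z\|_2^2\le(\operatorname{tr}L^+)\|\mathsf Bz\|_2^2$, it follows that

$$\frac1n\,\mathbb E\|z\|_2^2\le C\bar\Omega(G)\,nV^4\le C\bar\Omega(G)V^2.$$

Next, $x_i^\circ=\langle\mathsf BL^+\mathbf 1_i,\delta\rangle$. The coefficient vector is the average over $j$ of the unit-conductance currents from $j$ to $i$. Its squared norm is therefore $L^+_{ii}\le\max_j\Omega_{ij}\le n$, so $V^2L_{ii}^+\le1$. Using $|e^t-1|\le|t|e^{|t|}$, Cauchy–Schwarz, and Lemma A.6, we obtain

$$\mathbb E(e^{x_i^\circ/\beta}-1)^2\le CV^2L_{ii}^+ .$$

By (19), $|e^{x_i/\beta}-1|\le C|e^{x_i^\circ/\beta}-1|+C|z_i|$. Substituting the last two expectation bounds into (12) proves (9). □

### B.3 Proof of Theorem 2(ii) and (iii)

Fix $\ell\in\mathfrak L$ and positive weights $w$, and put $\eta=1/(8d^3)$. Choose $\alpha\in(0,M/2]$ so that the ratio of any two values of $\kappa_\ell$ on $[0,2\alpha]$ is at most $1+\eta$. Let the means be independent and uniform on $\{0,\alpha,2\alpha\}$. We use Lemma A.2 with $(t_0,t_1,t_2)=(\alpha,0,2\alpha)$.

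For vertices $i,j$ at distance at least three, let $A_{ij}$ be the event $\mu_i=\mu_j=\alpha$. We first show that

$$\mathbb E[X_{ij}^2\mid A_{ij}]\ge c\,\Omega_{ij}, \tag{21}$$

uniformly in $w$. Condition on $A_{ij}$ and write $I=I^{ij}(\mu)$. By (11), $X_{ij}=\Gamma_\phi\langle I,o\rangle$.

**Signs that do not affect the current.** Let $E'$ be the set of edges incident to neither $i$ nor $j$. Call $e\in E'$ *active* if its endpoints have means $0$ and $2\alpha$, in either order, and all their other neighbors have mean $\alpha$. Active edges are vertex-disjoint.

Exchanging the means on an active edge preserves the probability law, the set of active edges, and every $|(\mathsf B\mu)_f|$. It therefore preserves $I$. It negates $o_e$ and fixes the other coordinates of $o$. Averaging over independent exchanges gives

$$\mathbb EX_{ij}^2\ge\Gamma_\phi^2\sum_{e\in E'}\mathbb E\big[I_e^2\,\mathbf 1\{e\text{ active}\}\big].$$

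Let $\mu^e$ be obtained from $\mu$ by setting the endpoints of $e$ to $(0,2\alpha)$ and their other neighbors to $\alpha$. This overwrites at most $2d$ coordinates and is compatible with $A_{ij}$. Put $\widetilde I_e=I_e^{ij}(\mu^e)$. Independence gives

$$\mathbb EX_{ij}^2\ge\Gamma_\phi^2\,3^{-2d}\ \mathbb E\sum_{e\in E'}\widetilde I_e^{\,2}. \tag{22}$$

**The current cannot avoid the active edges.** Let $S_e$ consist of the edges with an endpoint within distance one of an endpoint of $e$. Then $|S_e|\le2d^2$, and $f\in S_e$ exactly when $e\in S_f$. The conductances for $\mu^e$ and $\mu$ differ only on $S_e$, with relative change at most $\eta$. Lemma A.3(b) gives $|\widetilde I_e-I_e|\le\eta\sum_{f\in S_e}|I_f|$. By Cauchy–Schwarz,

$$\Big(\sum_{e\in E'}(\widetilde I_e-I_e)^2\Big)^{1/2}\le2d^2\eta\,\|I\|_2=\frac{\|I\|_2}{4d}.$$

The edges at $i$ and $j$ contribute at most $2$ to $\|I\|_2^2$. At most $d^2$ edges leave the closed neighborhood of $i$. They all lie in $E'$ and carry net current one, so $\sum_{E'}I_e^2\ge d^{-2}$. Hence

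$$\|I\|_2^2\le(2d^2+1)\sum_{E'}I_e^2\le4d^2\sum_{E'}I_e^2 .$$

The triangle inequality and Thomson's principle now give

$$\sum_{E'}\widetilde I_e^{\,2}\ge\frac{\|I\|_2^2}{16d^2}\ge\frac{\Omega_{ij}}{16d^2}.$$

With (22), this proves (21).

**Every temperature.** Remove the conditioning. Fix a matching of $G$ with at least $(n-1)/(2d-1)$ edges. Let $\mathcal G$ be the event that at least half of them join distinct means. Each does so independently with probability $2/3$, so $\Pr(\mathcal G^c)\le e^{-cn}$.

We have $|X_{ij}|\le dn$, $\Omega_{ij}\ge1/d$, and $\Pr(A_{ij})=1/9$. For $n\ge n_0$, (21) therefore implies

$$\mathbb E\big[X_{ij}^2\,\mathbf 1_{A_{ij}\cap\mathcal G}\big]\ge c\,\Omega_{ij}. \tag{23}$$

If $\|\mathsf Bx\|_\infty\le\alpha/2$ for every $\mu$, Lemma A.5(b) with $r=n$ gives

$$\mathcal R(G,\ell,w)\ge\frac c{n^2}\sum_{\operatorname{dist}(i,j)\ge3}\mathbb E\big[\min\{(x_j-x_i)^2,1\}\,\mathbf 1_{A_{ij}\cap\mathcal G}\big]. \tag{24}$$

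Pairs at distance at most two contribute at most $2d^2/n$ to $\bar\Omega(G)$, while $\bar\Omega(G)\ge1/(2d)$. It thus suffices to check the condition on $\mathsf Bx$ and to bound each summand in (24) below by $cV^2\Omega_{ij}$.

**Part (iii).** Fix $G$ and let $h\to0$. Lemma A.4(a) gives $\max x-\min x\le\min\{\alpha/2,1\}$ for small $h$. Lemma A.4(b) and (23) then bound each summand below by $cV^2\Omega_{ij}$. Both steps are uniform in $w$, which proves (10).

**Part (ii).** Take $\ell_\star$ and equal weights, with the notation of Section B.2. By (18),

$$\|\mathsf Bx\|_\infty\le\|\delta\|_2+\|\mathsf Bz\|_2\le C\sqrt n\,V,$$

which is at most $\alpha/2$ when $c_0$ is small.

Put $W=x_j^\circ-x_i^\circ$. The curvature is constant, so Lemma A.3(a) gives $W=\langle I,\delta\rangle$. On $A_{ij}$, Lemma A.2 gives $|W|\ge V|X_{ij}|/2$ for $h\le h_0$. Moreover,

$$\min\{(x_j-x_i)^2,1\}\ge\tfrac12(W^2-W^4)-(z_j-z_i)^2 .$$

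Lemma A.6 gives $\mathbb EW^4\le CV^4\Omega_{ij}^2\le CnV^4\Omega_{ij}$. By (20),

$$\mathbb E(z_j-z_i)^2\le\Omega_{ij}\,\mathbb E\|\mathsf Bz\|_2^2\le CnV^4\Omega_{ij}.$$

Together with (23), these bounds show that each summand in (24) is at least $(c-CnV^2)V^2\Omega_{ij}$. Taking $c_0$ small proves the lower bound. Part (i) gives the upper bound. □

### B.4 Proof of Proposition 1

All losses and weights give the same score on a path. The upper bound therefore follows from Theorem 2(i) when $nV^2\le1$, and from Lemma A.5(a) otherwise.

For the lower bound, put $\alpha=M/2$ and take independent uniform means in $\{0,\alpha,2\alpha\}$. Call the segment $(3k,3k+1,3k+2,3k+3)$ *active* if its means are $(\alpha,0,2\alpha,\alpha)$ or $(\alpha,2\alpha,0,\alpha)$. Segments with even $k$ are independently active with probability $2/81$. Put $N=\lfloor n/1000\rfloor$. For $n\ge n_0$, at least $2N$ segments are active with probability at least $1/2$.

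On this event, condition on everything except the order of the two inner means in each active segment. These orders are independent and uniform. By Lemma A.2, the error $x$ changes by $\pm\Gamma_{\delta_\nu}$ across each active segment, and $|\Gamma_{\delta_\nu}|\ge cV$.

For $1\le k\le N$, pair the first vertex of the $k$th active segment with the first vertex of the $(k+N)$th. These pairs are disjoint and have equal means. Each error difference is a constant plus $\Gamma_{\delta_\nu}S$, where $S$ is a sum of $N$ independent signs.

Since $\mathbb ES^4\le3N^2$, the Paley–Zygmund inequality gives $\Pr(S^2\ge N/2)\ge1/12$. By symmetry of $S$, the error difference has magnitude at least $|\Gamma_{\delta_\nu}|\sqrt{N/2}$ with probability at least $1/24$.

The middle edges of the active segments are disjoint. They have mean gap $2\alpha$ and error difference at most $CV\le\alpha/2$. Apply Lemma A.5(b) with $r=1$ and take expectations. This gives $c\min\{nV^2,1\}$. □

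### B.5 Proof of Corollary 1

A positive affine transformation of the loss does not change its minimizers. For $\ell_\star$, the upper bound follows from Theorem 2(i), the inequality $\bar\Omega(G)\le n$, and Lemma A.5(a). Proposition 1 gives the lower bound.

Any other loss has nonconstant curvature on $[0,M]$ when $M>M_\ell$. Theorem 1 then gives both bounds. □
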